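# Intervention Design for Hidden Causal Variables: ⌊log₂K⌋+2 Experiments for Generic Finite Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees in causal representation learning usually require that the causal variables can be read off the observations. Yet many variables of interest, such as the bolts inside a lock, appear in no frame. In this paper, we show that hiding variables costs no additional experiments. We consider temporal systems of $K$ finite-valued variables with self-dependence, no instantaneous effects, and generic observational and interventional mechanisms. If every variable has a directed path to a generic observation channel, then $\lfloor\log_2K\rfloor+2$ experiments identify the variables, their graph, all mechanisms and the channel, even from one noisy bit per frame. The intervention targets and $K$ may be unknown. Uniqueness holds at the population level, among models with no more joint states than the true one whose intervention patterns are non-constant, distinct and non-complementary. The number of experiments is optimal for attributing mechanisms to their targets. Under generic instantaneous confounding, the same number is sufficient, and for $K\ge2$ necessary, to identify the posterior of each variable up to an invertible linear map.

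## 1 INTRODUCTION

Causal representation learning seeks the variables and mechanisms behind unstructured observations. Because experiments are costly, Lippe et al. (2022b) asked how many of them this task requires. They showed that $\lfloor\log_2K\rfloor+2$ experiments meet the identifiability condition of CITRIS (Lippe et al., 2022a), one more than causal discovery needs for observed variables. Their setting assumes that every frame determines the whole causal state. The variables are thus entangled, but none of them is missing.

An agent that experiments on a real system often faces a harder problem. It can act on the inner parts of a machine but sees only an indicator light. The variables it wants to learn may influence the light only through a long chain of other unseen variables. Many states then produce exactly the same distribution of frames, so there is no observation function to invert and no noise to deconvolve. For unstructured systems, the dynamics among such states are in general not identifiable (Shaw et al., 2026). This raises two questions: which hidden causal variables can be identified, and how many experiments does it take?

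We answer both for finite-valued variables that depend on their own past, have no instantaneous effects, and follow generic mechanisms under soft interventions. We compare the true model with all models that have at most as many joint states and whose design meets the conditions of Lippe et al. (2022b).

1. **The identifiable variables.** Under a generic channel, they are exactly the variables with a directed path to the observation (Corollary 3.6). Their values, graph and mechanisms are determined up to relabeling. The graph may have arbitrary feedback, and hidden variables may lie at any depth.
2. **The number of experiments.** Every design that meets the conditions of Lippe et al. (2022b) suffices, even if its targets are unknown. No other design attributes all mechanisms to their targets (Theorem 3.5). Hence $\lfloor\log_2K\rfloor+2$ experiments determine the outcomes of all $2^K$ possible ones. The theorem also covers non-generic channels, including deterministic occlusion.
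3. **Confounding.** With generic instantaneous confounding and any non-constant channel, the same designs identify each variable's posterior up to a linear map. For $K\ge2$, all other designs leave the variables entangled (Proposition 3.7).

The main step of the proof passes from an identified variable to its hidden parents. We encode the remaining ambiguity in linear operators on functions of the other variables. Whenever two experiments treat the identified variable alike, these operators must commute with a ratio of the two transition matrices. We show that even a minimal design supplies enough such ratios, on every graph with self-loops, to remove the ambiguity.

## 2 RELATED WORK

### 2.1 INTERVENTION DESIGN

For observed variables, Eberhardt et al. (2005) proved the worst-case bound of $\lfloor\log_2K\rfloor+1$ experiments, and Hyttinen et al. (2013) related optimal designs to separating systems. Lippe et al. (2022b) brought the question to representation learning. The binary codes that we use, and the count of their minimal length, are theirs. BISCUIT (Lippe et al., 2023) reaches the same count with unknown targets and an injective observation function.

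Logarithmic designs are also known for injective linear mixing (Bing et al., 2024; Lee et al., 2026) and for nonlinear decoders with paired observations (arXiv:2612.07642). Our question is whether such designs still work for variables that do not enter the decoder at all.

### 2.2 CAUSAL REPRESENTATION LEARNING FROM PARTIAL OBSERVATIONS

Several works weaken invertibility. Chen et al. (2024) assume that the state is a function of a window of frames. Gao and Sick (2026) allow partial views, provided that full views also occur. Zhang et al. (2026) identify discrete latent variables that each have several observed children. Hu and Shum (2012) identify an unobserved state variable in a dynamic model under invertibility conditions. In our setting, no window needs to determine the state, and all but one variable may lack an observed child.

Generic hidden Markov models are identifiable (Petrie, 1969; Allman et al., 2009), but their states have distinct emission distributions. A single hidden causal variable destroys this property. Closest to our setting, Shaw et al. (2026) identify controlled hidden Markov models up to classes of states with equal emissions, and show that one cannot do better in general. We show that causal structure resolves these classes completely.

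We borrow several tools. Our first step is the realization argument of Carlyle and Paz (1971), with emissions extracted as in Shaw et al. (2026). Our second is a linear form of the invariance principle of Lippe et al. (2022a) and Yao et al. (2024). Proving a generic rank condition from one example follows Allman et al. (2009). The path condition is analogous to structural controllability (Lin, 1974), and Lemma A.2 uses the eigenvector test of Hautus (1969). To our knowledge, the passage to hidden parents and the analysis in Appendix A.3 are new.

## 3 INTERVENTION DESIGN FOR HIDDEN CAUSAL VARIABLES

We begin with the setting. Next, we state conditions on the design, the channel and the mechanisms, the last of which hold almost everywhere. From these we derive identifiability and the minimal number of experiments, and we close with confounded systems.

### 3.1 PARTIALLY OBSERVED INTERVENED SEQUENCES

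There are $K$ causal variables. Variable $C_i$ takes values in $\{0,\dots,n_i-1\}$, where $n_i\ge2$, and $n=\prod_in_i$ is the number of joint states. Its parents $\mathrm{pa}(i)\subseteq[K]$ lie in the previous time step. We assume *self-loops*, i.e. $i\in\mathrm{pa}(i)$, and place no other restriction on the graph. Each variable has an observational mechanism $p_i^0(\cdot\mid c_{\mathrm{pa}(i)})$ and an interventional mechanism $p_i^1(\cdot\mid c_{\mathrm{pa}(i)})$.

A *design* consists of experiments $E_1,\dots,E_N\subseteq[K]$. The *code* $b^i\in\{0,1\}^N$ of variable $i$ has $b^i_e=1$ exactly when $i\in E_e$. Under experiment $e$, the state moves according to

$$P_e(c,c')=\prod_{i=1}^K p_i^{\,b^i_e}(c_i'\mid c_{\mathrm{pa}(i)}).\tag{1}$$

The initial state has an arbitrary distribution $\mu$. Given the states, the frames are drawn independently from a *channel*, $X^t\sim O(\cdot\mid C^t)$, with values in any measurable space $\mathcal X$.

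The *data* are the distributions of $(X^0,\dots,X^t)$ under all finite sequences of experiment labels $e_1,\dots,e_t$. They are available, for instance, when labels are drawn independently with positive probabilities and recorded. The learner need not know the sets $E_e$.

### 3.2 CONDITIONS FOR IDENTIFYING HIDDEN CAUSAL VARIABLES

**The design.** We call a design *separating* if no code is constant and no two codes are equal or complementary. These are the four conditions of Lippe et al. (2022b). In such a design, no code is a function of another. There are $2^{N-1}-1$ complementary pairs of non-constant codes, so a separating design exists exactly when $N\ge\lfloor\log_2K\rfloor+2$.

**Definition 3.1.** *A* competitor *is a model of the form (1) that generates the true data, has at most $n$ joint states, and has a separating design on the same $N$ labels. Its number of variables, cardinalities (each at least two), graph, mechanisms, targets, channel and initial distribution are otherwise arbitrary. It is* isomorphic *to the true model if the two differ only by renumbering variables, relabeling the values of each variable, and complementing some codes while exchanging the corresponding $p_i^0$ and $p_i^1$.*

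The bound on the number of states excludes padding a model with irrelevant states. Complementing codes is no longer possible once one experiment is known to be passive.

**The channel.** Variable $k$ is an *input* of the channel if changing $c_k$ alone changes $O(\cdot\mid c)$ for some $c$. A variable *reaches the observation* if it is an input or an ancestor of one.

**Definition 3.2.** *The* exposed *variables are those that can be added to an initially empty set $W$ by the following two rules.*

1. *Add $k$ if there is an assignment $a_W$ such that $O(\cdot\mid c)\ne O(\cdot\mid c')$ whenever $c_W=c'_W=a_W$ and $c_k\ne c'_k$.*
2. *Add any parent of a member of $W$.*

Rule 1 asks only for different distributions, which one noisy bit can provide. The assignment $a_W$ allows a variable to be occluded in other states. Rule 2 admits variables that never affect the current frame. Every exposed variable reaches the observation.

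**The mechanisms.** Let $\mathcal F$ be the $n$-dimensional space of complex functions of the state. For $A\subseteq[K]$, let $\mathcal F_A$ consist of the functions of $c_A$. We abbreviate $\mathcal F_j=\mathcal F_{\{j\}}$ and $\mathcal F_{-j}=\mathcal F_{[K]\setminus\{j\}}$. Transition matrices act by $(P_ef)(c)=\sum_{c'}P_e(c,c')f(c')$. Equation (1) has two consequences:

$$P_ef=P_{e'}f\quad\text{for }f\in\mathcal F_{\mathrm{ag}(e,e')},\qquad \mathrm{ag}(e,e')=\{i:b^i_e=b^i_{e'}\},\tag{2}$$

$$P_e(fg)=(P_ef)(P_eg)\quad\text{for }f\in\mathcal F_A,\ g\in\mathcal F_{A'},\ A\cap A'=\emptyset.\tag{3}$$

For measurable $U\subseteq\mathcal X$, let $O_U$ be multiplication by $c\mapsto O(U\mid c)$. For a word $w=(U_0,e_1)\cdots(U_{t-1},e_t)$, put

$$L_w=O_{U_0}P_{e_1}\cdots O_{U_{t-1}}P_{e_t},$$

with $L_w=I$ for the empty word. The data amount to the numbers $\mu L_w\mathbf 1$.

Now fix a variable $j$. Write $f|_v\in\mathcal F_{-j}$ for $f$ with $c_j$ set to $v$, and define $Q^e_vg=(P_eg)|_v$ for $g\in\mathcal F_{-j}$. This is the transition matrix of the other variables when $C_j$ currently equals $v$. The *$j$-ratios* are the operators

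$$(Q_v^{e'})^{-1}Q_v^e\qquad\text{for all }v\text{ and all }e,e'\text{ with }b^j_e=b^j_{e'}.\tag{4}$$

A few small parts of the graph will need separate treatment. The code $b^j$ splits the experiments into two classes. Two other variables $k\ne l$ are *$j$-partners* if one of the vectors $b^k-b^l$ and $b^k+b^l$ is constant on each class.

**Lemma 3.3.** *In a separating design, a variable has at most one $j$-partner. If $k,l$ are $j$-partners, then $(b^k,b^l)$ is constant on one class and takes two values on the other. Moreover, the codes that are functions of $(b^k,b^l)$ are exactly $b^j,b^k,b^l$.*

*Proof.* Complement $b^l$ if needed, so that $b^k-b^l$ is constant on each class. It is nonzero on some class, and there both codes are constant. On the other class $b^k$ is not constant, since it is not a function of $b^j$, so the difference is zero there. Thus $b^l$ is $b^k$ flipped on the unique class where $b^k$ is constant. This proves the first two claims. The pair takes three values and determines $b^j$. A three-element set has only three bipartitions, which proves the last claim. ∎

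Delete $j$ from the graph and ignore edge directions. A connected component is *$j$-exceptional* if it contains no child of $j$ and is either a single variable or a pair of $j$-partners. Such a component contains all its parents. Let $Z_j$ be the union of these components. For example, take the chain $C_3\to C_2\to C_1$ with codes $b^1=001$, $b^2=010$ and $b^3=011$. Then $Z_1=\{2,3\}$, $Z_2=\{3\}$ and $Z_3=\emptyset$.

We need four conditions on the mechanisms.

- **(R1)** All mechanisms are positive, and each $p_j^0(0\mid\cdot)$ is injective on parent configurations. All $P_e$ and $Q^e_v$ are invertible, and $P_1$ has distinct eigenvalues.
- **(R2)** For every $\mu$, and every channel for which all variables reach the observation, the functions $L_w\mathbf 1$ span $\mathcal F$ and the functionals $\mu L_w$ span its dual.
- **(R3)** For all $e,e'$, we have $\ker(P_e-P_{e'})=\mathcal F_{\mathrm{ag}(e,e')}$.
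- **(R4)** For each $j$, every operator on $\mathcal F_{-j}$ that commutes with all $j$-ratios has the form $G\otimes I$, with $G$ acting on $\mathcal F_{Z_j}$. For each $j$-exceptional pair $\{k,l\}$, the smallest subspace that contains $\mathcal F_k+\mathcal F_l$ and is invariant under the $j$-ratios is $\mathcal F_{\{k,l\}}$.

These conditions exclude only a null set, as we prove in Appendix A:

**Proposition 3.4.** *For every graph with self-loops, all cardinalities and every separating design, (R1)–(R4) hold for Lebesgue-almost all mechanisms.*

### 3.3 DERIVING THE MINIMAL NUMBER OF EXPERIMENTS

Assume that the design is separating, that all variables are exposed, and that (R1)–(R4) hold. We show in four steps that any competitor is isomorphic to the true model. Tildes mark the competitor's objects. We impose none of (R1)–(R4) on it.

**Step 1: placing both models on one vector space.** By (R2), the matrix $(\mu L_uL_w\mathbf 1)_{u,w}$ has rank $n$. It also factors through the competitor's function space, whose dimension is at most $n$. Hence that dimension is $n$, and the competitor has both spanning properties in (R2).

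A linear combination of the $\tilde L_w\mathbf 1$ therefore vanishes exactly when the same combination of columns of this matrix does. The same holds for the $L_w\mathbf 1$. So $\tilde L_w\mathbf 1\mapsto L_w\mathbf 1$ extends to a linear isomorphism with a real matrix, which we use to identify the two function spaces.

Under this identification, the models share $\mathbf 1$, $\mu$ and every $O_UP_e$. Taking $U=\mathcal X$ shows that they share $P_e$. Since $P_e$ is invertible, they also share $O_U$.

They may still disagree on how functions are multiplied, and on which functions depend on which variables. Let $\mathcal M$ and $\tilde{\mathcal M}$ be their algebras of multiplication operators. Write $\mathcal M_A$ for multiplication by members of $\mathcal F_A$, and likewise $\tilde{\mathcal M}_A$. The *shared algebra* $\mathcal S=\mathcal M\cap\tilde{\mathcal M}$ contains every $O_U$. We will show that it is all of $\mathcal M$.

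We repeatedly use an elementary fact. On a finite set, the unital algebra generated by a family of functions contains every function that is constant on the family's joint level sets.

**Step 2: matching the variables.** Take a competitor variable with code $\tilde b$. By (2), its functions lie in $\ker(P_e-P_{e'})$ whenever $\tilde b_e=\tilde b_{e'}$. By (R3), they lie in $\mathcal F_A$, where $A$ is the set of true variables whose codes are functions of $\tilde b$.

The true design is separating, so $|A|\le1$. The competitor variable has at least two values, so $A=\{i\}$ for some $i$. Thus $\tilde b$ equals $b^i$ up to complement, and the variable has at most $n_i$ values. Different competitor variables give different $i$, because their design is also separating. As both models have $n$ states, this matching is a bijection and preserves cardinalities.

After renumbering and complementing, the codes agree, and

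$$\tilde{\mathcal F}_i=\mathcal F_i\quad\text{for all }i.\tag{5}$$

If $k,l$ are $j$-partners, apply the same argument to the pairs of experiments on which $(b^k,b^l)$ agrees. Lemma 3.3 and equality of dimensions give

$$\tilde{\mathcal F}_{\{j,k,l\}}=\mathcal F_{\{j,k,l\}}.\tag{6}$$

Equation (5) fixes a linear space for each variable. It does not yet tell us which functions in that space are the indicators of values.

**Step 3: passing from a variable to its parents.** We claim that

$$\mathcal M_j\subseteq\mathcal S\quad\Longrightarrow\quad\tilde{\mathcal M}_j=\mathcal M_j,\qquad\tilde{\mathcal F}_{-j}=\mathcal F_{-j},\qquad\mathcal M_{\mathrm{pa}(j)}\subseteq\mathcal S.\tag{7}$$

Suppose that $\mathcal M_j\subseteq\mathcal S$. In the competitor, any $M\in\mathcal M_j$ is multiplication by $M\mathbf 1\in\mathcal F_j=\tilde{\mathcal F}_j$. Comparing dimensions gives $\tilde{\mathcal M}_j=\mathcal M_j$. The minimal idempotents of this algebra are the operators $\Pi_a$ of multiplication by $\mathbb 1[c_j=a]$. After relabeling the competitor's values, both models thus have the same $\Pi_a$.

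*Encoding the ambiguity.* The operator $\Pi_0$ maps each of $\mathcal F_{-j}$ and $\tilde{\mathcal F}_{-j}$ bijectively onto its range. For $g\in\mathcal F_{-j}$, there is therefore a unique $\tilde g\in\tilde{\mathcal F}_{-j}$ with $\tilde g|_0=g$. Define operators on $\mathcal F_{-j}$ by

$$G_ag=\tilde g|_a,\qquad\tilde Q_v^eg=(P_e\tilde g)|_v.$$

Then $G_0=I$, and the common fixed space of the $G_a$ is

$$\mathcal H=\{g:G_ag=g\text{ for all }a\}=\mathcal F_{-j}\cap\tilde{\mathcal F}_{-j}.$$

Our aim is to show that $\mathcal H=\mathcal F_{-j}$.

*The ambiguity commutes with the ratios.* Let $D_a^s$ be multiplication by $p_j^s(a\mid\cdot)$, and let $\tilde D_a^s$ be its counterpart in the competitor. Both commute with every $\Pi_v$, so they act separately on the slices $f|_v$. Denote these actions by $D^s_{a,v}$ and $\tilde D^s_{a,v}$.

Put $s=b^j_e$. Applying (3) first in the competitor and then in the true model gives

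$$\tilde D_a^sP_e\tilde g=P_e\Pi_a\tilde g=P_e\Pi_aG_ag=D_a^sP_eG_ag.$$

On slice $v$, this reads

$$\tilde D^s_{a,v}\tilde Q_v^e=D^s_{a,v}Q_v^eG_a.\tag{8}$$

For $a=0$, the right side is invertible by (R1), and hence so are both factors on the left. Multiplying (8) on the right by the inverse of its version for $a=0$ yields

$$Q_v^eG_a(Q_v^e)^{-1}=(D^s_{a,v})^{-1}\,\tilde D^s_{a,v}\,(\tilde D^s_{0,v})^{-1}\,D^s_{0,v}.\tag{9}$$

The right side depends on the experiment only through $s=b^j_e$. Consequently, each $G_a$ commutes with every $j$-ratio, and $\mathcal H$ is invariant under the $j$-ratios. By (R4), $G_a$ acts only on the tensor factor $\mathcal F_{Z_j}$. It remains to show that $\mathcal F_{Z_j}\subseteq\mathcal H$.

*The exceptional components.* We first check that $\tilde{\mathcal F}_A=\mathcal F_A$ for each $j$-exceptional component $A$. For a single variable, this is (5). For a pair $\{k,l\}$, equation (5) gives $\mathcal F_k+\mathcal F_l\subseteq\mathcal H$, and (R4) then gives $\mathcal F_A\subseteq\mathcal H$. Together with (6), we obtain

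$$\mathcal F_A\subseteq\tilde{\mathcal F}_{-j}\cap\tilde{\mathcal F}_{\{j,k,l\}}=\tilde{\mathcal F}_A,$$

and the dimensions agree.

Let $A_1,\dots,A_r$ be the $j$-exceptional components. Each contains its parents, so $\mathcal F_{A_m}$ is $P_1$-invariant and has a basis of eigenfunctions. Choose one eigenfunction $f_m$ from each basis. By (3), the true product $f_1\cdots f_r$ is an eigenfunction of $P_1$ whose eigenvalue is the product of theirs. The same holds for the product formed in the competitor. Both products are nonzero, because the factors depend on disjoint sets of variables in both models.

Since $P_1$ has distinct eigenvalues, the two products are proportional. The true product therefore lies in $\tilde{\mathcal F}_{-j}$, and hence in $\mathcal H$. These products span $\mathcal F_{Z_j}$; for $r=0$, the only product is $\mathbf 1$.

*Recovering the mechanism.* We have shown that $G_a=I$ for all $a$. Thus $\tilde g=g$, $\tilde{\mathcal F}_{-j}=\mathcal F_{-j}$ and $\tilde Q_v^e=Q_v^e$. Equation (8) now gives $\tilde D_a^s=D_a^s$, for both $s$ because $b^j$ is not constant. In particular, $D_0^0\in\mathcal S$. By (R1), this operator generates $\mathcal M_{\mathrm{pa}(j)}$, which proves (7).

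**Step 4: reaching all exposed variables.** Suppose that $\mathcal M_j\subseteq\mathcal S$ for all $j$ in the current set $W$ of Definition 3.2. Rule 2 preserves this property by (7).

For Rule 1, take $j\in W$. Let $T_{va}$ send $\Pi_ag$ to $\Pi_vg$ for $g\in\mathcal F_{-j}$, and let it vanish on the range of $\Pi_{a'}$ for $a'\ne a$. By (7), this defines the same operator in both models. In either model, the map

$$M\mapsto\sum_vT_{va}MT_{av}$$

turns multiplication by a function into multiplication by that function with $c_j$ set to $a$. The map therefore preserves $\mathcal S$.

Applying it to $O_U$ for each $j\in W$ shows that $\mathcal S$ contains multiplication by $c\mapsto O(U\mid a_W,c_{[K]\setminus W})$, for every $U$. By Rule 1, these functions separate states with different $c_k$. Hence $\mathcal M_k\subseteq\mathcal S$.

By induction and (7), both models have the same operators $\Pi_a$ for every variable. Applying their products to $\mathbf 1$ shows that they have the same indicator for every joint state. So $\mu$, $O$ and all $P_e$ agree entry by entry. Every mechanism is a marginal of some $P_e$, and by (R1), the graph is the dependence pattern of the mechanisms. The competitor is thus isomorphic to the true model.

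Together with Proposition 3.4, this proves the first part of our main result.

**Theorem 3.5.** *Fix finite cardinalities, a graph with self-loops and a design, and consider models of the form (1).*

1. *If the design is separating, then almost all mechanisms have the following property. For every initial distribution and every channel that exposes all variables, every competitor is isomorphic to the true model. If the competitor uses the true targets, the isomorphism only relabels the values of each variable.*
2. *If the design is not separating, then for almost all mechanisms and every channel, some model with the same targets and $n$ states generates the same data and is not such a relabeling.*

*Hence, when all variables are exposed, the minimal number of experiments that generically identifies the variables and both mechanisms of each target is $\lfloor\log_2K\rfloor+2$.*

*Proof of part 2.* If $b^i$ is constant, one mechanism of $C_i$ is never used and can be changed freely. If $b^i$ and $b^j$ are equal or complementary, exchange the two variables together with their value sets and mechanisms. In the complementary case, also exchange the superscripts $0$ and $1$ of their mechanisms. The design and the data stay the same. For almost all mechanisms, the tables of $C_i$ and $C_j$ have no entry in common, so the result is not a relabeling of values. ∎

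This lower bound concerns the attribution of mechanisms to targets, which is needed to predict new experiments. It does not exclude recovering an unlabeled factorization from fewer experiments.

Now fix a non-empty set $V$ of variables and a finite alphabet with at least two symbols. Almost every channel $O(\cdot\mid c_V)$ has distinct rows, so it exposes $V$ and its ancestors. These variables form a model of their own, whose design is still separating. All other variables can be deleted without changing the data. We conclude:

**Corollary 3.6.** *Take a graph with self-loops and a separating design. For almost all mechanisms and almost all such channels on $V$, the model on $V$ and its ancestors is identified in the sense of Theorem 3.5, with $n$ counting its joint states. The data carry no information on the mechanisms of the remaining variables.*

### 3.4 ARBITRARY CHANNELS AND CONFOUNDING

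Steps 1 and 2 used neither exposure nor the conditional independence (3). They needed only (2), (R2), (R3) and the invertibility of $P_e$. Let a *confounded model* be one in which (1) is replaced by arbitrary stochastic matrices satisfying (2). This allows dependent noise within a time step. For fixed cardinalities and design, the tuples $(P_1,\dots,P_N)$ form a polytope, which we equip with Lebesgue measure on its affine hull.

**Proposition 3.7.** *Let the design be separating, and consider either*

- *almost any mechanisms on a graph with self-loops, and any channel for which all variables reach the observation, or*
- *almost any confounded model, and any non-constant channel.*

*Then every competitor, even a confounded one, has the true number of variables, cardinalities and codes, up to renumbering and complements. Its posterior for $C_i^t$, given the frames and labels up to time $t$, is a fixed invertible linear image of the true posterior. For $K\ge2$ and a non-separating design, the conclusion on posteriors fails in the confounded case, even with known targets and $X^t=C^t$.*

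*Proof.* In the first case, Proposition 3.4 supplies the conditions for Steps 1 and 2. For the second, Appendix A derives (R2), (R3) and invertibility from (2) and the non-vanishing of polynomials in the entries of the $P_e$. The polytope contains the models (1) on the complete graph, where all variables reach any non-constant channel. So these polynomials do not vanish identically on the polytope, and the conditions hold almost everywhere on it.

By Step 1, both models share the functional $\mu O_{U_0}P_{e_1}\cdots P_{e_t}O_{U_t}$. Its values on the indicators of $C_i$ are the joint probabilities of $C_i^t$ and the event $\{X^0\in U_0,\dots,X^t\in U_t\}$. By (5), the two models' indicators are bases of the same space. The change of basis is the required linear map.

If the design is not separating and $K\ge2$, then some $b^j$ is a function of some $b^i$ with $i\ne j$. Replace $C_i$ by $C_i+C_j \bmod n_i$, and transform the channel and the initial distribution accordingly. Every set $\mathrm{ag}(e,e')$ that contains $i$ also contains $j$, so (2) is preserved. The data are unchanged. Almost every model has positive transitions, so all states occur. For $X^t=C^t$, the posterior of the new variable is then not a function of the posterior of any single true variable. ∎

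## 4 EXAMPLES

**A lock with one light.** Consider six binary variables in a chain $C_6\to\dots\to C_1$, with self-loops and any further edges. The only observation is a light whose probability of being on differs between the two values of $C_1$. We use the four experiments in Table 1.

Table 1: A separating design, with the codes of Lippe et al. (2022b, Table 2).

| | $C_1$ | $C_2$ | $C_3$ | $C_4$ | $C_5$ | $C_6$ |
|---|---|---|---|---|---|---|
| $E_1$ | - | - | - | - | - | - |
| $E_2$ | ✓ | - | - | ✓ | - | ✓ |
| $E_3$ | - | ✓ | ✓ | ✓ | - | - |
| $E_4$ | ✓ | - | ✓ | - | ✓ | - |

The channel distinguishes only two classes of 32 states each. Yet Rule 1 exposes $C_1$, and Rule 2 exposes the rest. For almost all mechanisms, Theorem 3.5 identifies the six variables, their graph and all twelve mechanisms. Knowing that $E_1$ is passive also fixes the targets. The behavior under the 60 experiments that were never run then follows from (1).

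**Occlusion.** Suppose that a frame always shows whether a door is open, and shows an object behind it only when it is. Rule 1 first exposes the door, and then the object by setting the door to open. Rule 2 adds all their hidden causes. The object need not influence the door.

**Parity.** Suppose that the frame is the parity of two binary variables. Neither is exposed, so Theorem 3.5 does not apply. Proposition 3.7 still identifies their posteriors up to linear maps.

## 5 CONCLUSION

We have shown that the $\lfloor\log_2K\rfloor+2$ experiments proposed for entangled variables also suffice for hidden ones. In generic finite systems with self-loops and no instantaneous effects, they identify every variable with a path to a generic channel, together with its mechanisms.

The results concern distributions. We give no sample bound, and deeply hidden variables may have very weak effects. Perfect interventions lie in the excluded null set, so the theorems do not cover them. Extending full identification to perfect interventions, to continuous variables, and to channels such as parity remains open.

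## A GENERICITY OF THE CONDITIONS

This appendix proves Proposition 3.4. We first reduce to slow dynamics and verify (R1) and (R3). We then prove (R2) and (R4) in turn.

### A.1 SLOW DYNAMICS

Allow the mechanisms to have complex entries, still summing to one. A property is *generic* if it holds on a non-empty Zariski-open subset of this affine space. It then holds for almost all probability tables.

Invertibility, distinct eigenvalues, spanning, and upper bounds on the dimension of a kernel are Zariski-open conditions. So is an upper bound on the dimension of the *commutant* of a family of matrices, i.e. the space of matrices commuting with all of them. For each such condition one example suffices, and finitely many generic conditions hold simultaneously.

Our examples have the form

$$p_k^s(a\mid c)=\mathbb 1[a=c_k]+\varepsilon\,r_k^s(a\mid c_{\mathrm{pa}(k)}),\qquad\sum_ar_k^s(a\mid\cdot)=0,$$

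which the self-loops permit. Define the *rate operator*

$$(\Delta_k^sf)(c)=\sum_ar_k^s(a\mid c_{\mathrm{pa}(k)})\,f(c\text{ with }c_k\text{ set to }a).$$

The rate operators of a variable form a vector space. As $\varepsilon\to0$,

$$(P_e-I)/\varepsilon\longrightarrow Y_e=\sum_k\Delta_k^{b^k_e}.$$

Subtracting $I$ and rescaling preserves generated unital algebras, invariant subspaces, commutants and distinctness of eigenvalues. An open condition of this kind that holds for the limits therefore holds for small $\varepsilon\ne0$.

On $\mathcal F_k$ we use the basis $\varphi_\alpha(c_k)=\exp(2\pi\mathrm i\alpha c_k/n_k)$, for $0\le\alpha<n_k$, with dual basis $\xi_\alpha$. A *generator* is an operator on $\mathcal F_k$ that annihilates $\varphi_0=\mathbf 1$. Generators are exactly the rate operators that depend on no other variable. We use three matrices in this basis:

- $\Gamma=\mathrm{diag}(y_0,\dots,y_{n_k-1})$, with $y_0=0$ and the other entries generic, is a generator.
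- $B$, with zeros in column $0$ and ones elsewhere, is a generator.
- $J$, the all-ones matrix, is multiplication by $n_k\mathbb 1[c_k=0]$.

Subscripts indicate the variable acted on. If $k\in\mathrm{pa}(l)\setminus\{l\}$ and $\Lambda_l$ is a generator, then $J_k\Lambda_l$ is a rate operator of $l$.

**(R1).** Positivity and injectivity hold almost everywhere. The matrices $P_e$ and $Q^e_v$ are invertible at $\varepsilon=0$. The example $Y_1=\sum_k\Gamma_k$ has distinct eigenvalues.

**(R3).** By (2), we need only an upper bound on the dimension of the kernel. Take $\Delta_k^0=0$ and $\Delta_k^1=\Gamma_k$. Then $Y_e-Y_{e'}$ is diagonal, with entries $\sum_k(b_e^k-b_{e'}^k)y_{k,\alpha_k}$. For generic $y$, such an entry vanishes only if $\alpha_k=0$ for all $k\notin\mathrm{ag}(e,e')$, as required.

### A.2 THE SPANNING CONDITIONS

A subspace *generates* a space under given operators if that space is the smallest invariant subspace containing it.

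**Lemma A.1.** *Give each variable $k$ in a set $A$ two generic generators $\Delta_k^0,\Delta_k^1$. The unital algebra generated by the $Y_e$ on $\mathcal F_A$ contains every operator that acts on one factor $\mathcal F_k$ and maps constants to constants.*

*Proof.* Each $Y_e$ has distinct eigenvalues and commutes with its summands. The summands are therefore polynomials in $Y_e$. No code is constant, so the algebra contains both $\Delta_k^0$ and $\Delta_k^1$.

Polynomials in $\Gamma$ give all diagonal matrix units. Multiplying $B$ by these gives all matrix units outside column $0$. So $(\Gamma,B)$ generates all operators that map constants to constants. No pair of generators generates more, so a generic pair generates the same algebra. ∎

In particular, this algebra contains the operator that substitutes a fixed value for $c_k$. It can also map any non-constant function of $c_k$ to any function of $c_k$.

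**The functionals in (R2).** Suppose that $P_1$ has distinct eigenvalues. The adjugate $\mathrm{adj}(P_1-I)$ is a polynomial in $P_1$. Its columns lie in $\ker(P_1-I)$, which consists of the constants, so all its rows are equal. For any $\mu$, the functional $\mu\,\mathrm{adj}(P_1-I)$ is this common row. It thus suffices that the rows of the matrices $\mathrm{adj}(P_1-I)P_{e_1}\cdots P_{e_t}$ span the dual. This is an open condition that does not involve $\mu$.

We verify it for the limits $Y_e$ of Lemma A.1 with $A=[K]$. The common row $\nu$ of $\mathrm{adj}(Y_1)$ is a left eigenvector for the simple eigenvalue $0$, so $\nu\mathbf 1\ne0$. The algebra contains $f\mapsto f(c)\mathbf 1$ for each state $c$. Composing $\nu$ with these maps gives nonzero multiples of all evaluation functionals.

For the functions in (R2), we add hidden variables one at a time.

**Lemma A.2.** *Suppose that a subspace $\mathcal U$ generates $\mathcal F_A$ under operators $Y_1,\dots,Y_N,M$, and that $Y_1$ has distinct eigenvalues. Let $l\in A$ and $k\notin A$. Then there are generators $\Gamma_k,\Lambda_l$ and a number $\eta$ such that $\mathcal U$ generates $\mathcal F_{A\cup\{k\}}$ under $M$ and*

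$$Y_e(\eta)=Y_e+\Gamma_k+\eta J_k\Lambda_l,$$

*and $Y_1(\eta)$ has distinct eigenvalues.*

*Proof.* The ranges of the generators on $l$ together span $\mathcal F_A$. A generic $\Lambda_l$ thus satisfies $\nu\Lambda_l\ne0$ for each left eigenvector $\nu$ of $Y_1$.

For generic $y$ and small $\eta$, the operator $Y_1(\eta)$ has distinct eigenvalues. Its left eigenvectors $\psi(\eta)$ can be chosen analytic, with $\psi(0)=\xi_\alpha\otimes\nu$. Every proper invariant subspace is annihilated by one of them. So for each $\psi$, it suffices to find an analytic $f(\eta)$ in the generated subspace such that $\psi(\eta)f(\eta)$ is not identically zero.

Any $f\in\mathcal F_A$ is a sum of products of $Y_1,\dots,Y_N,M$ applied to members of $\mathcal U$. Replacing $Y_e$ by $Y_e(\eta)$ in this expression gives a function $f(\eta)$ in the generated subspace. It is polynomial in $\eta$ and $y$, and $f(0)=f$ because $\Gamma_k$ vanishes on $\mathcal F_A$.

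If $\alpha=0$, choose $f$ with $\nu f\ne0$, and we are done.

If $\alpha\ne0$, then $\psi(0)$ vanishes on $\mathcal F_A$. Let $\lambda$ be the eigenvalue of $\nu$. Differentiate the eigenvector equation at $\eta=0$ and restrict it to $\mathcal F_A$. Since $\xi_\alpha J\mathbf 1=1$, we get

$$\psi'(0)|_{\mathcal F_A}=\nu\Lambda_l\,(y_\alpha+\lambda-Y_1)^{-1}.$$

Choose $f$ with $\nu\Lambda_lf\ne0$. The derivative of $\psi(\eta)f(\eta)$ at zero is

$$\nu\Lambda_l(y_\alpha+\lambda-Y_1)^{-1}f+\psi(0)f'(0).$$

The first term is a nonzero rational function of $y_\alpha$ that vanishes at infinity. The second is a polynomial in $y$. Their sum is therefore nonzero for generic $y$. There are finitely many $\psi$, so one choice of $y$ and one small $\eta\ne0$ serve for all of them. ∎

**The functions in (R2).** The span of the $L_w\mathbf 1$ is invariant under $P_e$ and $O_UP_e$. Since $P_e$ is invertible, it is also invariant under $O_U$. Hence it is invariant under multiplication $M$ by a function $h$ whose level sets are the classes of states with equal $O(\cdot\mid c)$.

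There are finitely many partitions of the states, so we may fix $h$. It depends exactly on the set $V$ of inputs. We need one example in which $\mathbf 1$ generates $\mathcal F$ under $M$ and the $Y_e$.

Start with the generators of Lemma A.1 on $V$. We show that the generated subspace contains $\mathcal F_A$ for all $A\subseteq V$, by induction from $A=\emptyset$. Suppose it contains $\mathcal F_A$, and let $k\in V\setminus A$. Choose a state $c^*$ such that the function $u(c_k)$, obtained from $h$ by fixing all other variables at $c^*$, is not constant.

The subspace contains $h\cdot\mathbb 1[c_A=c_A^*]$. Substituting $c^*$ for the variables outside $A\cup\{k\}$ gives $u(c_k)\prod_{i\in A}\mathbb 1[c_i=c_i^*]$. Every factor is non-constant, so Lemma A.1 yields all product functions on $A\cup\{k\}$. This completes the induction.

Every remaining variable is an ancestor of $V$. We can therefore order these variables so that each has a child in $V$ or earlier in the order. Add them one at a time by Lemma A.2: give $k$ the rate operator $\Gamma_k$ in both mechanisms, and add $\eta J_k\Lambda_l$ to both rate operators of its child $l$. This proves (R2).

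### A.3 THE COMMUTANT OF THE RATIOS

Fix $j$. Take $\Delta_k^0=0$, and write $\Delta_{k,v}$ for $\Delta_k^1$ with $c_j$ fixed at $v$. Subtract $I$ from the $j$-ratios, divide by $\varepsilon$, and let $\varepsilon\to0$. The limits have the same linear span as the operators

$$Y_{v,\tau}=\sum_{k\ne j}\tau_k\Delta_{k,v},\qquad\tau\in\Sigma=\operatorname{span}\{(b_e^k-b_{e'}^k)_{k\ne j}:b^j_e=b^j_{e'}\}.\tag{10}$$

Because the design is separating, no coordinate $\tau_k$ vanishes identically on $\Sigma$. The spanning vectors have entries in $\{0,\pm1\}$. Two coordinates are therefore linearly dependent on $\Sigma$ exactly when $\tau_l=\pm\tau_k$, that is, when $k,l$ are $j$-partners. In the examples below, we absorb such signs into the rate operators.

**Exceptional components.** Let $A$ be $j$-exceptional. Its transition matrix is a tensor factor of each $Q_v^e$ and does not depend on $v$. Each $j$-ratio acts on this factor as $I$, $\rho_A$ or $\rho_A^{-1}$, where $\rho_A$ is the action of one fixed ratio in which the mechanisms of $A$ change. For single variables this is immediate, and for pairs it follows from Lemma 3.3.

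For a single variable, the rate operator $\Gamma$ shows that $\rho_A$ generically has distinct eigenvalues. For a pair with edge $k\to l$, apply Lemma A.2 on $\{l\}$, with $\mathcal U=\mathcal F_l$, the single operator $Y_1=\Gamma_l$, and $M=I$. It shows that, generically, $\rho_A$ has distinct eigenvalues and $\mathcal F_l$ generates $\mathcal F_A$ under it. This is the second claim of (R4).

Tensor products of polynomials in the $\rho_A$ commute with all $j$-ratios. They span a space of dimension $\dim\mathcal F_{Z_j}$ whose members have the form $G\otimes I$. For the first claim of (R4), it therefore suffices to find rates for which

$$\text{the commutant of the operators (10) has dimension at most }\dim\mathcal F_{Z_j}.\tag{11}$$

We first solve this problem on sets of at most three variables. Call $A\subseteq[K]\setminus\{j\}$ *rigid* if its variables have rate operators, depending only on parents in $A\cup\{j\}$, such that only scalars commute with all the operators $\sum_{k\in A}\tau_k\Delta_{k,v}$ on $\mathcal F_A$. Generic rates of this kind then have the same property.

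**Lemma A.3.** *Every variable outside $Z_j\cup\{j\}$ belongs to a rigid set.*

*Proof.* We use a first-order test. Suppose that for every $\eta$, some non-scalar matrix commutes with both $Y_0+\eta R$ and $Y'$. Subtracting a scalar makes it traceless. The linear system for traceless commuting matrices then has a nonzero solution over $\mathbb C(\eta)$. After clearing denominators and common powers of $\eta$, this solution is a polynomial $H_0+\eta H_1+\cdots$ with $H_0\ne0$. So $H_0$ is non-scalar, and

$$[Y_0,H_0]=[Y',H_0]=[Y',H_1]=0,\qquad[Y_0,H_1]=[H_0,R].\tag{12}$$

We now show that four kinds of sets are rigid. Adjacency refers to the graph without $j$, ignoring directions and self-loops.

*(a) A child $k$ of $j$.* Take $\Delta_{k,0}=\Gamma$ and $\Delta_{k,1}=B$. A matrix commuting with $\Gamma$ is diagonal. If it also commutes with $B$, it is scalar.

*(b) Adjacent variables that are not partners, say $k\to l$.* Choose rates that do not depend on $v$. Since $\tau_k,\tau_l$ are independent, the family contains each of the two rate operators. Take these to be $Y'=\Gamma_k$ and $Y_0+\eta R=\Gamma_l+\eta J_kB_l$.

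Suppose that no $\eta$ works, so that (12) holds. Then $H_0$ is diagonal, with entries $h_\alpha$ indexed by $\alpha=(\alpha_k,\alpha_l)$. The matrix $H_1$ is block diagonal in the index of $k$, and so is $[Y_0,H_1]$. The last equation of (12) thus gives $h_\alpha=h_\beta$ whenever $\alpha_k\ne\beta_k$ and $\beta_l\ne0$.

Taking $\beta=(0,1)$ shows that $h_\alpha=h_{(0,1)}$ whenever $\alpha_k\ne0$. Taking $\beta=(1,1)$ covers $\alpha_k=0$. So $H_0$ is scalar, a contradiction.

*(c) Adjacent partners $k,l$, where $l$ is a child of $j$.*

*(d) Adjacent partners $k,l$, together with another neighbor $m$ of $l$.*

We treat these two cases together, starting from the system without $k$. In (c), let $Y=\Delta_{l,0}$ and $Y'=\Delta_{l,1}-\Delta_{l,0}$ be generic generators on $l$. In (d), let $Y$ and $Y'$ be generic rate operators of $l$ and $m$ on $\{l,m\}$, independent of $v$. Here $l,m$ are not partners, by Lemma 3.3. By (a) and (b) respectively, only scalars commute with both $Y$ and $Y'$.

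Give $k$ the rate operator $\Gamma_k$, and couple it to $l$ by a term $\eta R$ with $R=R_kR_l$. If $k\to l$, take $(R_k,R_l)=(J_k,B_l)$ and add the term to the rates of $l$. Otherwise, take $(R_k,R_l)=(B_k,J_l)$ and add it to the rates of $k$. The span of the family now contains $Y'$ and $Y_0+\eta R$, where $Y_0=\Gamma_k+Y$.

We claim that, generically,

$$[Y',R_l]\ne0\quad\text{or}\quad[Y',[Y,R_l]]\ne0.\tag{13}$$

One example in each situation suffices.

- In (c), take $Y'=\Gamma_l$. It does not commute with $B_l$ or $J_l$.
- In (d) with $m\to l$, take $Y=J_m\Gamma_l$ and $Y'=\Gamma_m$. The double commutator is $[\Gamma_m,J_m]\otimes[\Gamma_l,R_l]\ne0$.
- In (d) with $l\to m$, take $Y=\Gamma_l$ and $Y'=J_l\Gamma_m$. If $R_l=B_l$, use $[J,B]\ne0$, which is seen in column $0$. If $R_l=J_l$, use that $[J,[\Gamma,J]]$ has entries $2\operatorname{tr}\Gamma-n_l(y_\alpha+y_\beta)$, which are not all zero.

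Write $\mathrm{ad}_Y=[Y,\cdot\,]$. By (13), the rational function

$$\delta\mapsto[Y',(\delta+\mathrm{ad}_Y)^{-1}R_l]$$

has a nonzero coefficient in its expansion at infinity, so it has finitely many zeros. Choose $\Gamma_k$ so that, for each difference $\delta=y_\alpha-y_\beta$ with $\alpha\ne\beta$, the operator $\delta+\mathrm{ad}_Y$ is invertible and this function is nonzero.

Suppose again that no $\eta$ works, and split the matrices in (12) into blocks according to the index of $k$. The off-diagonal blocks of $H_0$ are annihilated by $y_\alpha-y_\beta+\mathrm{ad}_Y$, so they vanish. Its diagonal blocks commute with $Y$ and $Y'$, so they are scalars $h_\alpha$. Since $H_0$ is not scalar, $h_\beta\ne h_0$ for some $\beta\ne0$.

The $(0,\beta)$ entry of $R_k$ is one. By (12), the $(0,\beta)$ block $H$ of $H_1$ therefore satisfies

$$(y_0-y_\beta+\mathrm{ad}_Y)H=(h_0-h_\beta)R_l,\qquad[Y',H]=0.$$

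This contradicts the choice of $\Gamma_k$. So the sets in (c) and (d) are rigid.

Finally, take any $k\notin Z_j\cup\{j\}$. If it is a child of $j$, use (a). If it has a neighbor that is not its partner, use (b). Otherwise, it cannot be isolated, since it is not exceptional. Its only neighbor is then its partner $l$. As $\{k,l\}$ is not exceptional either, $l$ is a child of $j$ or has another neighbor, and (c) or (d) applies. ∎

**Combining the rigid sets.** Choose $\tau^*\in\Sigma$ with no zero coordinate. At the base point $\Delta_{k,v}=\Gamma_k$, the operator $Y_{0,\tau^*}$ has distinct eigenvalues. On a small ball of rates around this point, its rank-one eigenprojections $\Phi_\alpha$ are analytic. They are indexed by the labels $\alpha=(\alpha_k)_{k\ne j}$.

Join two labels $\alpha\ne\beta$ if, for some $v$ and $\tau$, either $\Phi_\alpha Y_{v,\tau}\Phi_\beta$ or $\Phi_\beta Y_{v,\tau}\Phi_\alpha$ is not identically zero on the ball. Choose one such witness for each edge. There is a point of the ball at which all witnesses are nonzero.

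At that point, any matrix in the commutant has the form $\sum_\alpha h_\alpha\Phi_\alpha$, with $h_\alpha=h_\beta$ for joined labels. The dimension of the commutant is thus at most the number of connected components of this graph of labels.

Let $A$ be a rigid set. Within the ball, give its variables generic rates that depend only on parents in $A\cup\{j\}$, and leave all other rates at the base point. Each $Y_{v,\tau}$ is then the sum of an operator on $A$ and a diagonal operator on the other variables. Each $\Phi_\alpha$ is the tensor product of the corresponding eigenprojections.

The nonzero off-diagonal entries of the operators on $A$, in their eigenbasis, connect all labels of $A$. Otherwise, the sum of the eigenprojections over one component would be a non-scalar commuting matrix. Hence any two labels that agree outside $A$ are connected.

By Lemma A.3, we can change any coordinate outside $Z_j$ without leaving a connected component. There are thus at most $\prod_{k\in Z_j}n_k=\dim\mathcal F_{Z_j}$ components. This proves (11), and with it (R4) and Proposition 3.4. ∎
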